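# A QUASI BLACK HOLE FOR EVERY FULLY CONNECTED NETWORK: THE CRITICAL NOISE FOR LEARNING A MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a neural network with a fully connected first layer, and otherwise arbitrary, trained by noisy normalized gradient descent to find the maximum of $N$ Gaussian numbers. Let $\beta=rR/\tau^2$, where $r$ is the learning rate, $\tau$ the noise level and $R$ a bound on the first layer. We prove that when $\beta\le N^{3-\epsilon}$ the network predicts asymptotically no better than a constant during a time $\exp(N^\eta)$. This state is a genuine trap: as soon as $\beta\ge N^{5/2+\epsilon}$, the descent on a natural network does learn the maximum in the long run. The lower bound holds for all bounded rotation equivariant training rules, and in this class the exponent 3 is optimal. A similar bound holds for every symmetric label. The proof shows that noise erases the orientation of the first layer, whatever the other layers compute.

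*Index Terms*— gradient descent, large dimension, metastability, rotation invariance

## 1. INTRODUCTION

Can a deep neural network (DNN) be trained to imitate a simple algorithm? Bouillard and Jacquet [1] raise this question for the maximum of $N$ numbers. A small ReLU tournament computes it, yet they report that training fails. They explain the failure by a *quasi black hole*, a symmetric state which holds the descent for an exponential time. Their theorem concerns a surrogate loss, the product of the squared distances to random points. The effect on actual networks is left as a conjecture.

The known lower bounds for general networks cannot reach such times here. Abbe and Boix-Adserà [2], following [3], bound the success probability of $k$ noisy steps by a quantity of order $(r/\tau)\sqrt{k\mathcal C}$, where $\mathcal C$ measures the alignment of the label with its rotated copies. For the maximum, $\mathcal C$ is only polynomially small, so the bound expires after a polynomial time. Longer trapping times are known for specific dynamics, such as the Langevin dynamics of one vector in tensor PCA [4]. For multilayer networks, statistical physics predicts a metastable "unspecialized" phase [5, 6].

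We prove a stretched exponential trapping time for every architecture, starting from a random initialization, and we determine the noise level at which it disappears. Our bound on the information held by the network does not grow with the number of steps. Bounds with this feature are known in differential privacy, where they come from convexity [7]. Here they come from the non-commutativity of rotations, in the spirit of Bakry and Émery [8].

### 1.1. DNN coefficients and invariants

The input $\mathbf t$ is standard Gaussian in $\mathbb R^N$ and the label is $\bar f(\mathbf t)\in L^2$. The coefficients form a vector $\mathbf z=(\mathbf M,\mathbf a)\in\mathbb R^n$, where $\mathbf M$ is the $N\times N_1$ first layer and $\mathbf a$ collects everything else. The prediction $f(\mathbf t,\mathbf z)$ is any measurable function of $(\mathbf M^\top\mathbf t,\mathbf a)$.

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|_p$ for $L^p$ norms.

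#### 1.1.1. Permutation invariant

We consider two kinds of labels.

- **Case A.** $\bar f$ is invariant under the group $\Sigma$ of permutations of the inputs. We set $H=\mathbf 1^\perp$.
- **Case B.** $\bar f$ is invariant under the group $\Sigma$ of signed permutations. We set $H=\mathbb R^N$.

Let $D=\dim H$ and let $P$ be the projection onto $H$. Put
$$\omega=P\mathbf t/|P\mathbf t|,\qquad \zeta=(\mathbf t-P\mathbf t,\ |P\mathbf t|,\ \bar f(\mathbf t)).$$
Let $Y$ be the skewness $\sum_j\omega_j^3$, normalized in $L^2$, and define
$$\kappa=\|\mathbb E[Y\mid\zeta]\|_2\le1 .$$
In case B we have $\kappa=0$.

#### 1.1.2. Rotation invariant

The group $SO(H)$ acts on inputs, fixing $H^\perp$, and on coefficients by $U\mathbf z=(U\mathbf M,\mathbf a)$. The only property of the network that we use is $f(U\mathbf t,U\mathbf z)=f(\mathbf t,\mathbf z)$, a symmetry exploited by Ng [9].

The *centroid predictor* is the Haar average $f^*(\mathbf t)=\int\bar f(U\mathbf t)\,dU$. It depends only on the empirical mean and variance of the $N$ inputs. We assume $f^*\ne\bar f$ and define the relative error
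$$\mathrm{Err}(\mathbf z)=\|f(\cdot,\mathbf z)-\bar f\|_2^2\,\big/\,\|f^*-\bar f\|_2^2 .$$

## 2. THE MODEL AND RESULTS

With independent standard Gaussian vectors $\xi_k$, the descent is
$$\mathbf z_{k+1}=\Pi_k(\mathbf z_k)-r\,\mathbf g_k+\tau\xi_k. \tag{1}$$
In the *sampled* version, $\mathbf g_k=\phi_k(\mathbf z_k,\mathbf t,\bar f(\mathbf t))$ for a fresh input $\mathbf t$. In the *averaged* version, $\mathbf g_k$ is the expectation of this vector over $\mathbf t$. We make three assumptions.

1) The law of $\mathbf z_0$ is invariant under $SO(H)$. The maps $\Pi_k$ and $\phi_k$ are measurable and equivariant: $\Pi_k(U\mathbf z)=U\Pi_k(\mathbf z)$ and $\phi_k(U\mathbf z,U\mathbf t,y)=U\phi_k(\mathbf z,\mathbf t,y)$.

2) The first layer of $\Pi_k(\mathbf z)$ satisfies $\|P\mathbf M\|_{\rm op}\le R$, and $|\phi_k|\le1$. In the averaged version it suffices that $|\phi_k|\le B_k(\mathbf z,\mathbf t)$ with $\mathbb E_{\mathbf t}B_k^2\le1$.

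3) One step is not larger than the weights: $r\le R$ and $\tau\sqrt{N+N_1}\le R$. In the sampled version we also require $r\le\tau N^{-\epsilon}$.

The main example has a centered Gaussian initialization, a map $\Pi_k$ which clips the singular values of $\mathbf M$, and the normalized gradient $\phi=\nabla L/|\nabla L|$ of any loss $L$, as in [1]. Clipped gradients and weight decay are also allowed. We set $\beta=rR/\tau^2$.

**Theorem 1** *For every $\epsilon\in(0,1)$ there exist $\eta>0$ and $N_0$, depending only on $\epsilon$, with the following property. If $N\ge N_0$ and*
$$\beta\le N^{-\epsilon}\min\{N^3,\ N^{5/2}/\kappa\},$$
*then for every $k$*
$$\mathbb P\big(\mathrm{Err}(\mathbf z_k)<1-1/N\big)\le\big(1+\sqrt{kr/R}\,\big)\,e^{-N^\eta}. \tag{2}$$

**Theorem 2** *Let $\bar f(\mathbf t)=\max_jt_j$ and $\epsilon\in(0,1)$. There exists $\eta>0$ such that the following hold for large $N$.*

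*(i) If $\beta\le N^{3-\epsilon}$, then (2) holds for every network and every descent (1). Moreover $\|f^*-\bar f\|_2^2=(1-o(1))\operatorname{Var}\bar f$.*

*(ii) Take $f=\max_i(\mathbf M^\top\mathbf t)_i$ with $N_1=N$, that is, a trained layer followed by a fixed tournament. Run the averaged normalized gradient descent of the square loss, projected onto $\|\mathbf M\|_{\rm op}\le R=2$. For any fixed $\beta\ge N^{5/2+\epsilon}$,*
$$\liminf_{\Theta\to\infty}\ \liminf_{r\to0}\ \mathbb P\big(\mathrm{Err}(\mathbf z_{\lfloor\Theta/r\rfloor})<N^{-\eta}\big)\ge1-o(1).$$

*(iii) For $\beta=N^{3+\epsilon}$, there are a network and an averaged descent (1) which reach $\mathrm{Err}<N^{-\eta}$ within $N^5$ steps, with probability $1-o(1)$.*

Thus for $\beta$ between $N^{5/2+\epsilon}$ and $N^{3-\epsilon}$, the descent in (ii) learns the maximum, but only after a stretched exponential time.

## 3. STRATEGY AND PROOF

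We first show that noise dissipates the *score*, which measures how far a law is from being rotation invariant. We then replace the gradient by a truncated one which creates very little score. The score of the truncated descent stays small forever, and this in turn makes the truncation almost invisible.

We take $d=\lceil N^{2\eta}\rceil$, $p=2d^2$ and $q=6\sqrt{p/D}$, where $\eta$ is a small enough multiple of $\epsilon$. The letters $C,c$ denote positive absolute constants, and $N$ is large. We use three known facts.

- **(F1)** On $SO(D)$ with Haar measure and the Hilbert–Schmidt metric, $\operatorname{Ent}(g^2)\le\frac CD\int|\nabla g|^2$ [10].
- **(F2)** If a Hilbert valued function $u$ of a Gaussian vector has Hermite components $u_j$, then $\|u\|_m^2\le\sum_j(m-1)^j\|u_j\|_2^2$ for $m\ge2$ [11].
- **(F3)** For random vectors with $\mathbb E[W\mid X]=0$, we have $\|X+W\|_p^2\le\|X\|_p^2+4p\|W\|_p^2$. This is the smoothness inequality of [12], after symmetrizing $W$.

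### 3.1. The score analysis

Given an orthonormal basis $(u_a)$ of $H$, let $L_{ab}g(\mathbf z)$ be the derivative at $t=0$ of $g(e^{tA}\mathbf z)$, where $A=u_au_b^\top-u_bu_a^\top$. These operators commute with the Laplacian and can be integrated by parts on every orbit. For distinct indices they satisfy $L_{ac}=L_{bc}L_{ab}-L_{ab}L_{bc}$.

All laws below either have a smooth positive density $\rho$ or are invariant. In the first case the score is the antisymmetric operator $\mathbf S$ on $H$ with entries $s_{ab}=L_{ab}\log\rho$, and we put $h(\mathbf z)=\rho(\mathbf z)/\int\rho(U\mathbf z)dU$. In the second case $\mathbf S=0$ and $h=1$.

The first lemma is the key inequality. It requires no convexity of $\log\rho$.

**Lemma 1** *Let $e\in H$ be a unit vector, $\mathbf s=\mathbf Se$, and $\Omega=\{\|P\mathbf M\|_{\rm op}\le6R\}$. Then*
$$p\int_\Omega|\mathbf s|^{p-2}|\nabla\mathbf s|^2\rho\ \ge\ \frac{cD}{R^2}\int_\Omega|\mathbf s|^p\rho .$$

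**Proof** Take $u_1=e$ and $Q=\sum_{a,b}|L_{ab}\mathbf s|^2$. For distinct $i,j\ge2$ the commutation rule gives
$$s_{1j}=L_{ij}s_{1i}-L_{1i}s_{ij},\qquad s_{ij}=L_{1i}s_{1j}-L_{1j}s_{1i}. \tag{3}$$
Multiply the first identity by $|\mathbf s|^{p-2}s_{1j}\rho$, sum over $i\ne j$, and integrate by parts on one orbit:
$$(D-2)\int|\mathbf s|^p\rho=\int|\mathbf s|^{p-2}\sum s_{1j}(L_{ij}s_{1i})\,\rho+\int\sum s_{ij}\,L_{1i}\big(|\mathbf s|^{p-2}s_{1j}\,\rho\big).$$
The first sum is at most $\sqrt{(D-2)Q}\,|\mathbf s|\le\frac{D-2}2|\mathbf s|^2+\frac12Q$.

In the second integral, differentiating $\rho$ produces the factor $\sum s_{ij}s_{1i}s_{1j}$, which vanishes by antisymmetry. Let $Q_1=\sum_i|L_{1i}\mathbf s|^2\le Q/2$. The second identity of (3) gives $\sum s_{ij}^2\le4Q_1$. The map $\mathbf s\mapsto|\mathbf s|^{p-2}\mathbf s$ has a derivative of operator norm $(p-1)|\mathbf s|^{p-2}$. So the rest of the integrand is at most $(p-1)|\mathbf s|^{p-2}Q\rho$. Therefore, on each orbit,
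$$(D-2)\int|\mathbf s|^p\rho\le2p\int|\mathbf s|^{p-2}Q\rho .$$

For any function $g$, the matrix $(L_{ab}g)$ represents $P(\nabla_{\mathbf M}g\,\mathbf M^\top-\mathbf M\,\nabla_{\mathbf M}g^\top)P$. Hence $Q\le4(6R)^2|\nabla\mathbf s|^2$ on $\Omega$. We conclude by integrating over the orbits contained in $\Omega$. ∎

The next two lemmas say that a law with a small score behaves like an invariant one. For a symmetric tensor $T$, let $T_j(v)$ be its contraction with $j$ copies of $v$. Tensors may take values in a Hilbert space on which rotations act isometrically.

**Lemma 2** *Let $H'\subseteq H$ have dimension $D'\ge D-1$. Let $T(\mathbf z)$ be a traceless symmetric tensor of order $\ell\le d$ on $H'$, equivariant under $SO(H')$, with $|T|\le1$. For $e\in H'$ and $1\le j\le\ell$,*
$$\mathbb E|T_j(e)|^{p/j}\le\Big(|e|\sqrt{p/D'}+\|\mathbf Se\|_p/D'\Big)^p .$$

**Proof** By homogeneity assume $|e|=1$. Let $m=p/j$ and $F(v)=|T_j(v)|^m$. The polynomial $T_j$ is harmonic, with $|\nabla T_j|=j|T_{j-1}|$. On the unit sphere of $H'$ we therefore have
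$$\Delta_{\rm sph}F\le p^2|T_j|^{m-2}|T_{j-1}|^2-pD'F,\qquad|\nabla F|\le p|T_j|^{m-1}|T_{j-1}| .$$
Choose a basis of $H'$ with $u_1=e$. By equivariance, rotating $\mathbf z$ amounts to rotating $e$ backwards, so $\sum_{b=2}^{D'}L_{1b}^2[F(e)]=\Delta_{\rm sph}F(e)$. Integration by parts gives
$$-\mathbb E\Delta_{\rm sph}F(e)\le\mathbb E\big[|\nabla F(e)|\,|\mathbf Se|\big].$$
Put $X_j=\|T_j(e)\|_{p/j}$ and $X_0=1$. Hölder's inequality yields $D'X_j^2\le pX_{j-1}^2+X_jX_{j-1}\|\mathbf Se\|_p$. Hence $X_j\le(\sqrt{p/D'}+\|\mathbf Se\|_p/D')X_{j-1}$, and we iterate. ∎

**Lemma 3** *We have $\|(\log h)_+\|_{p/2}\le p^2+C\|\mathbf S\|_p^2/D$.*

**Proof** Work on one orbit, with the probability measure $h\,dU$. Let $X=(\log h)_+$, $m=p/2$ and $g^2=hX^{m-1}$. Since $\int h\,dU=1$, the variational formula for entropy gives $\int g^2\log h\,dU\le\operatorname{Ent}(g^2)$. Also $\sum(L_{ab}g)^2\le h|\mathbf S|^2(X+m)^{m-1}$. By (F1) and Hölder's inequality,
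$$\|X\|_m^m\le\tfrac CD\|\mathbf S\|_p^2\,(\|X\|_m+m)^{m-1}.$$
If $\|X\|_m\ge m^2$, the last factor is at most $3\|X\|_m^{m-1}$. This proves the bound on each orbit. Minkowski's inequality over the orbits finishes the proof. ∎

### 3.2. The gradient analysis

We expand the gradient in spherical harmonics, as in [2, 13]. For each $\ell$, let $(\Lambda^{\ell,i})_i$ be an orthonormal basis of the $\Sigma$-invariant traceless symmetric tensors of order $\ell$ on $H$.

A *signal* is a Hilbert valued map $b$, with $|b|\le1$, of the form
$$b=\sum_{\ell\ge0}b_\ell,\qquad b_\ell(\mathbf z)=\sum_i\langle T^{\ell,i}(\mathbf z),\Lambda^{\ell,i}\rangle,\qquad\sum_{\ell,i}|T^{\ell,i}|^2\le1 .$$
Here the $T^{\ell,i}$ are equivariant traceless symmetric tensors, and the series converges in $L^2$ on every orbit. The term $b_0$ is equivariant.

**Lemma 4** *Let $\Phi(\mathbf z,\mathbf t,y)$ be Hilbert valued, equivariant, and bounded as in assumption 2. Then $b(\mathbf z)=\mathbb E\,\Phi(\mathbf z,\mathbf t,\bar f(\mathbf t))$ is a signal, with $|T^{3,i}|\le\kappa$.*

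**Proof** Regard $\Phi$ as a function of $(\mathbf z,\omega,\zeta)$. If $\omega'$ is an independent copy of $\omega$, then $\mathbb E|\Phi(\mathbf z,\omega',\zeta)|^2\le1$.

Identify harmonics of degree $\ell$ isometrically with traceless symmetric tensors. Let $\Phi_\ell(\mathbf z,\zeta)$ be the components of $\Phi(\mathbf z,\cdot,\zeta)$, and let $Y^{\ell,i}$ be the harmonic corresponding to $\Lambda^{\ell,i}$. The law of $\omega$ given $\zeta$ is $\Sigma$-invariant, so only invariant harmonics contribute to the expectation. This gives the expansion with
$$T^{\ell,i}=\mathbb E\big[Y^{\ell,i}(\omega)\,\Phi_\ell(\mathbf z,\zeta)\big].$$
Bessel's inequality gives $\sum_i|T^{\ell,i}|^2\le\mathbb E|\Phi_\ell|^2$. By Jensen's inequality, the remainder after degree $L$ has mean square at most $\sum_{\ell>L}\mathbb E|\Phi_\ell|^2$ on the orbit, which tends to zero.

In degree 3 the only invariant harmonic is $Y$ in case A, and there is none in case B. Conditioning on $\zeta$ gives the bound $\kappa$. ∎

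Call a unit vector $e\in H$ *sparse* if $|e|_1\le4d$.

**Lemma 5** *There is no $\Lambda^{\ell,i}$ of order 1 or 2, and there are at most $\ell^\ell$ of order $\ell$. For each such $\Lambda$ of order $3\le\ell\le d$, there are at most $N^{Cd}$ sparse vectors $v_\alpha$ and numbers $c_\alpha$ such that $\langle T,\Lambda\rangle=\sum c_\alpha T_\ell(v_\alpha)$ for all traceless symmetric $T$. They satisfy, for every sparse $e$,*
$$\sum|c_\alpha|\le d^{C\ell}N^{\lfloor\ell/3\rfloor/2},\qquad\sum|c_\alpha|\,|\langle e,v_\alpha\rangle|\le\frac{16d^2}N\sum|c_\alpha| .$$

**Proof** Extend tensors to $\mathbb R^N$ through $P$. An entry of $\Lambda$ depends only on the partition $\pi$ of $\{1,\dots,\ell\}$ which records equal indices. There are at most $\ell^\ell$ partitions. At least $(N/2)^{|\pi|}$ entries share the value $a_\pi$, so $|a_\pi|\le(2/N)^{|\pi|/2}$.

Let $\Delta_\pi$ be the indicator tensor of the multi-indices which are constant on the blocks of $\pi$. Möbius inversion gives $\Lambda=\sum a'_\pi\Delta_\pi$, where $a'_\pi$ combines the $a_{\pi'}$ over the refinements $\pi'$ of $\pi$, with coefficients at most $\ell!$. Thus $|a'_\pi|\le d^{C\ell}N^{-|\pi|/2}$.

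A block of size 2 gives $\langle T,\Delta_\pi\rangle=0$, because $T$ is traceless. In case A so does a block of size 1, because $P\mathbf 1=0$. In case B any odd block forces $a'_\pi=0$. So only partitions with all blocks of size at least 3 contribute, and these have $|\pi|\le\lfloor\ell/3\rfloor$. Taking $T=\Lambda$ excludes orders 1 and 2.

Expand $\langle T,\Delta_\pi\rangle$ into its $N^{|\pi|}$ entries, and polarize each one:
$$T(\mathbf e_{j_1},\dots,\mathbf e_{j_\ell})=\frac1{2^\ell\ell!}\sum_{\varsigma\in\{\pm1\}^\ell}\varsigma_1\cdots\varsigma_\ell\;T_\ell(Pw_\varsigma),\qquad w_\varsigma=\sum_i\varsigma_i\mathbf e_{j_i},$$
where $(\mathbf e_j)$ is the standard basis. A nonzero $w_\varsigma$ satisfies $\frac12\le|Pw_\varsigma|\le\ell$ and $|Pw_\varsigma|_1\le2\ell$. Normalizing these vectors gives the $v_\alpha$ and the first bound.

The weighted family is invariant under permutations of the coordinates. So $\sum_\alpha|c_\alpha||v_{\alpha,j}|$ does not depend on $j$, and it is at most $\frac{4d}N\sum|c_\alpha|$. The second bound follows. ∎

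We now truncate a signal. Let $\kappa_\ell$ be our bound on $|T^{\ell,i}|$. It equals 1, except that $\kappa_3=\kappa$ for the signals of Lemma 4. Terms with $\kappa_\ell=0$ are dropped. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For each term $\alpha$ given by Lemma 5, with $T=T^{\ell,i}(\mathbf z)$, put
$$Z=\sum_{j=0}^\ell\frac{|T_j(v)|^2}{\kappa_\ell^2q^{2j}},\qquad g_\alpha(\mathbf z,v)=c_\alpha\,\chi\Big(\frac Z{\ell+1}\Big)T_\ell(v),$$
and define the truncated signal, with $\alpha$ running over all orders $3\le\ell\le d$ and all $i$, by
$$\tilde b(\mathbf z)=b_0(\mathbf z)+\sum_\alpha g_\alpha(\mathbf z,v_\alpha).$$

We have $g_\alpha(U\mathbf z,Uv)=Ug_\alpha(\mathbf z,v)$ and $|\nabla_vZ|\le2\ell Z/q$. Hence
$$|\nabla_vg_\alpha|\le\lambda_\alpha,\qquad|g_\alpha|\le q\lambda_\alpha,\qquad\text{where }\lambda_\alpha=Cd^2|c_\alpha|\kappa_\ell q^{\ell-1}.$$
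Order $\ell$ contributes at most $\kappa_\ell d^{C\ell}N^{(\lfloor\ell/3\rfloor-\ell+1)/2}$ to $\sum\lambda_\alpha$. The exponent of $N$ is $-1/2$ for $\ell=3$, it is $-1$ for $\ell=4$, and it is at most $1/2-\ell/3$ afterwards. So, for every sparse $e$,
$$\sum\lambda_\alpha|\langle e,v_\alpha\rangle|\le\lambda:=\frac{16d^2}N\sum\lambda_\alpha\le d^C\big(\kappa_3N^{-3/2}+N^{-2}\big). \tag{4}$$
In particular $|\tilde b-b_0|\le d^C/N$ and $|\tilde b|\le2$.

Call a law *diffuse* if $\|\mathbf Se\|_p\le S:=N^{(1-\epsilon)/2}$ for every sparse $e$.

**Lemma 6** *Under a diffuse law, every signal satisfies $\mathbb E|b-\tilde b|^2\le e^{-d}$.*

**Proof** *Low degrees.* By Lemma 2 and Markov's inequality, each event $|T_j(v_\alpha)|>\kappa_\ell q^j$ has probability at most $3^{-p}$. There are at most $N^{Cd}$ such events. So $\tilde b=\sum_{\ell\le d}b_\ell$ except with probability $e^{-p/2}$.

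Next, $|\mathbf S|^2=\sum_j|\mathbf SP\mathbf e_j|^2$ gives $\|\mathbf S\|_p^2\le NS^2$. Let $I=\lceil N^{1-\epsilon/2}\rceil$. By Lemma 3, the event $\mathcal A=\{h\le e^I\}$ fails with probability at most $e^{-p/2}$. Since $|b-\tilde b|\le3$, it remains to bound the degrees $\ell>d$ on $\mathcal A$.

*High degrees.* For $\ell>I$ the harmonics of degree $\ell$ have dimension at least $\binom DI\ge(D/I)^I$. Schur orthogonality gives
$$\Big\|\mathbf 1_{\mathcal A}\sum_{\ell>I}b_\ell\Big\|_2^2\le(eI/D)^I .$$

*Middle degrees.* Fix $\mathbf z$ and $d<\ell\le I$. For a $D\times D$ matrix $G$ let $F(G)=\sum_i\langle T^{\ell,i},G^{\otimes\ell}\Lambda^{\ell,i}\rangle$, so that $|b_\ell(U\mathbf z)|=|F(U^{-1})|$. This polynomial is homogeneous and harmonic. For standard Gaussian $G$ we have $\|F\|_2^2\le\ell!$, so $\|F\|_m\le(m\ell)^{\ell/2}$ by (F2).

Write $G=OV$, with $O$ Haar distributed on $O(D)$ and independent of $V=(G^\top G)^{1/2}$. The operator $\mathbb EV^{\otimes\ell}$ commutes with rotations, and symmetric tensors decompose without multiplicity. It therefore acts as a scalar $\theta$ on the traceless ones. Testing on $w^{\otimes\ell}$ with $w=(u_1+\mathrm iu_2)/\sqrt2$ gives
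$$\theta=\mathbb E(\bar w^\top Vw)^\ell\ge(\mathbb E\operatorname{tr}V/D)^\ell\ge(c\sqrt D)^\ell,$$
where we used $\operatorname{tr}V\ge|G|^2/\|G\|_{\rm op}$. Since $\theta F(O)=\mathbb E[F(G)\mid O]$, the $L^m$ norm of $b_\ell$ under Haar measure on each orbit is at most $(Cm\ell/D)^{\ell/2}$. Taking $m=2I/\ell$,
$$\|\mathbf 1_{\mathcal A}b_\ell\|_2\le e^{I/m}(Cm\ell/D)^{\ell/2}\le(C'I/D)^{\ell/2}.$$
As $I/D\to0$, summing these bounds proves the lemma. ∎

### 3.3. The truncated descent

Cut the noise in (1) into two independent halves of variance $\sigma^2=\tau^2/2$, and let $\nu=r/\sigma$. After the gradient step and the first half, $\mathbf z$ has moved to $\Pi_k(\mathbf z)+\sigma\xi$. Let $K^*$ be the density of $\xi$ with respect to the standard Gaussian measure $\gamma$.

**Lemma 7** *There are a signal $b$ as in Lemma 4 and positive probability densities $K_u$, defined for $|u|\le2$, with $K_{Uu}(U\xi)=K_u(\xi)$ and the following properties when $\xi$ has law $K_u\gamma$.*

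*(a) The derivative $\partial_w\log K_u$ with respect to $u$ in a direction $w$ is centered, and its $L^p$ norm is at most $C\nu\sqrt p\,|w|$.*

*(b) $\mathrm{KL}(K_u\gamma\,\|\,K^*\gamma)\le C\nu^2\big(|u-b(\mathbf z)|^2+e^{-p}\big)$.*

*(c) After adding independent Gaussian noise of variance at most $\sigma^2$, the point $\Pi_k(\mathbf z)+\sigma\xi$ lies in $\Omega$ except with probability $2e^{-N}$.*

**Proof** In the averaged version take $b=\mathbb E\phi_k$, and let $K_u\gamma$ be the Gaussian law of mean $-\nu u$ and identity covariance. Then (a) and (b) are immediate. A standard Gaussian $N\times N_1$ matrix has operator norm at most $3\sqrt{N+N_1}$ except with probability $e^{-N}$. With assumption 3 this gives (c).

In the sampled version, use the Hilbert space of centered functions $u(\xi)$ with $|u|^2=\sum_{j\ge1}p^{j-1}\|u_j\|_2^2$, where the $u_j$ are the Hermite components. By (F2), $\|u\|_p\le\sqrt p\,|u|$ and $\|u\|_8\le3|u|$. Put
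$$\Phi=\frac1{2\nu}\Big(e^{-\nu\langle\phi_k,\xi\rangle-\nu^2|\phi_k|^2/2}-1\Big).$$
Since $\nu\le2N^{-\epsilon}$, we have $|\Phi|^2\le\frac14\sum_{j\ge1}(p\nu^2)^{j-1}/j!\le1$. With $b=\mathbb E\Phi$ we have $K^*=1+2\nu b$.

Let $\psi$ be smooth and 1-Lipschitz, bounded by $1/4$, and equal to the identity on $[-1/8,1/8]$. Define
$$K_u=1+\psi(2\nu u)-\int\psi(2\nu u)\,d\gamma\ \in[1/2,3/2].$$
Then (a) and (c) follow from the bounds above. Markov's inequality gives $\gamma(|2\nu u|>1/8)\le(32\nu\sqrt p)^p$, whence $\|K_u-K^*\|_4\le C\nu(|u-b|+e^{-p})$. Jensen's inequality gives $K^*\ge e^{-\nu\langle\mathbb E\phi_k,\xi\rangle-\nu^2/2}$, so $\|1/K^*\|_2\le C$. Now (b) follows from $\mathrm{KL}\le\int(K_u-K^*)^2/K^*\,d\gamma$. ∎

The *truncated descent* $(\mathbf x_k)$ starts from $\mathbf z_0$ and uses $K_{\tilde b(\mathbf x_k)}$ in place of $K^*$.

**Theorem 3** *Under the hypothesis of Theorem 1, the law of $\mathbf x_k$ is diffuse for every $k$.*

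**Proof** The initial score is zero. Suppose that $\mathbf x=\mathbf x_k$ has a diffuse law with density $\rho$, and fix a sparse $e$. For $0<t\le\sigma^2$ let $\mathbf x(t)=\Pi_k(\mathbf x)+\sigma\xi+\mathbf B_t$, where $\mathbf B$ is a Brownian motion, so that $\mathbf x(\sigma^2)=\mathbf x_{k+1}$. Let $\rho_t$ be its density and $\mathbf s_t$ its score applied to $e$.

*Creation of score.* With $\Gamma_t$ the heat kernel, equivariance gives
$$\rho_t(U\mathbf y)=\iint\Gamma_t\big(\mathbf y-\Pi_k(\mathbf x)-\sigma\xi\big)\,K_{U^{-1}\tilde b(U\mathbf x)}(\xi)\,\gamma(d\xi)\,\rho(U\mathbf x)\,d\mathbf x,$$
where $U^{-1}\tilde b(U\mathbf x)=b_0(\mathbf x)+\sum g_\alpha(\mathbf x,U^{-1}v_\alpha)$. For $k=0$, the initial law replaces $\rho(U\mathbf x)d\mathbf x$. We may differentiate in $U$ along the generators $ue^\top-eu^\top$, because $\mathbf Se$ is integrable and the $\nabla_vg_\alpha$ are bounded. We obtain
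$$\mathbf s_t(\mathbf x(t))=\mathbb E\big[\mathbf S(\mathbf x)e+W\mid\mathbf x(t)\big],\qquad\langle u,W\rangle=\partial_{Ju}\log K_{\tilde b(\mathbf x)}(\xi), \tag{5}$$
where, with $e_\alpha=e-\langle e,v_\alpha\rangle v_\alpha$ and $\nabla g_\alpha=\nabla_vg_\alpha(\mathbf x,v_\alpha)$,
$$J=\sum_\alpha(\nabla g_\alpha\,e_\alpha)\,v_\alpha^\top-\sum_\alpha\langle e,v_\alpha\rangle\,\nabla g_\alpha\,(\mathbf I-v_\alpha v_\alpha^\top).$$

By (4), the second sum has norm at most $\lambda$. The restriction of $\nabla g_\alpha$ to $H'=H\cap v_\alpha^\perp$ is equivariant under $SO(H')$, and $\|\mathbf Se_\alpha\|_p\le2S$. So Lemma 2 with $\ell=1$ gives $\|\nabla g_\alpha e_\alpha\|_p\le q\lambda_\alpha$. Expanding the squared norm of the first sum and using (4) again,
$$\|J\|_p\le q\Big(\sum_{\alpha,\alpha'}\lambda_\alpha\lambda_{\alpha'}|\langle v_\alpha,v_{\alpha'}\rangle|\Big)^{1/2}+\lambda\le q\sqrt N\lambda+\lambda\le C\sqrt p\,\lambda .$$

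Let $\vartheta=D\tau^2/R^2\le1$, so that $\nu=\beta\sqrt{2\vartheta/D}$. The hypothesis and (4) give $\beta\lambda\le d^CN^{1-\epsilon}$. By Lemma 7(a) and Minkowski's inequality,
$$\|W\|_p\le Cp\nu\lambda=o\big(S\sqrt\vartheta/p\big).$$
Put $F(t)=\int|\mathbf s_t|^p\rho_t$. From (5), (F3) and Lemma 7(c) we get
$$F(t)\le(1+o(\vartheta))S^p,\qquad\|\mathbf s_t\mathbf 1_{\Omega^c}\|_p\le(2e^{-N})^{1/p}S+\|W\|_p\le S/2 . \tag{6}$$

*Dissipation of score.* Both $\rho_t$ and $\rho_t\mathbf s_t$ solve the heat equation. The Hessian of $|\mathbf s|^p$ is at least $p|\mathbf s|^{p-2}\mathbf I$. Hence
$$\big(\partial_t-\tfrac12\Delta\big)\big(|\mathbf s_t|^p\rho_t\big)\le-\tfrac p2|\mathbf s_t|^{p-2}|\nabla\mathbf s_t|^2\rho_t .$$
Integrate against smooth cutoffs of growing radius. The Laplacian term disappears because $F$ is bounded. By Lemma 1, $F$ decreases at rate at least $cDR^{-2}\int_\Omega|\mathbf s_t|^p\rho_t$.

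Suppose that $F(\sigma^2)>S^p$. Then $F(t)>S^p$ for all $t\le\sigma^2$, and by (6) the integral over $\Omega$ stays above $S^p/2$. So $F$ drops by at least $c\vartheta S^p$ on $(0,\sigma^2]$. This contradicts the first bound of (6). ∎

**Proof of Theorem 1** Let $g=(f-f^*)/\|f-f^*\|_2$ and $u=(\bar f-f^*)/\|\bar f-f^*\|_2$. Set $g=0$ if its denominator is zero or infinite. Let $b(\mathbf z)=\mathbb E_{\mathbf t}[gu]$. Expanding the square gives $\mathrm{Err}\ge1-b^2$.

This $b$ is a signal with $b_0=0$. Indeed, expand $u$ and $g$ in harmonics of $\omega$, at fixed $\mathbf t-P\mathbf t$ and $|P\mathbf t|$. Then $u=\sum_{\ell\ge1,i}u^{\ell,i}Y^{\ell,i}$, and $T^{\ell,i}=\mathbb E[u^{\ell,i}g_\ell]$ has norm at most $\|u^{\ell,i}\|_2$.

Consequently $|\tilde b|\le d^C/N$. Theorem 3, Lemma 6 and Markov's inequality give
$$\mathbb P\big(\mathrm{Err}(\mathbf x_k)<1-1/N\big)\le4Ne^{-d}.$$

We compare the two descents by relative entropy, as in [2, 3]. By the chain rule, Lemma 7(b), Theorem 3 and Lemma 6, the relative entropy of $(\mathbf x_0,\dots,\mathbf x_k)$ with respect to $(\mathbf z_0,\dots,\mathbf z_k)$ is at most $Ck\nu^2e^{-d}=2C\beta(kr/R)e^{-d}$. Since $\beta\le N^3$ and $d\ge N^{2\eta}$, Pinsker's inequality gives (2). ∎

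## 4. THE CASE OF THE MAXIMUM

### 4.1. The trap: proof of Theorem 2(i)

**Lemma 8** *For the maximum, $\kappa\le C(\log N)^{3/2}/\sqrt N$.*

**Proof** We use an exchangeable pair in the manner of Stein. For a triple $J$ of indices, let $R_J$ reflect the three corresponding inputs about their mean. This map is an orthogonal involution fixing $\mathbf 1$. Put $p_3=\sum\omega_j^3$, so that $\|p_3\|_2\asymp1/N$, and
$$\Delta_J=Y-Y\circ R_J=\frac2{\|p_3\|_2}\sum_{j\in J}(\omega_j-\bar\omega_J)^3 .$$
Then $\|\Delta_J\|_m\le Cm^{3/2}/\sqrt N$ for $m\ge2$. Averaging over a uniform $J$ and using $\sum\omega_j=0$,
$$\mathbb E_J\Delta_J=\Big(\frac4{3N}+\frac4{N(N-1)}+\frac{16}{3N(N-1)(N-2)}\Big)Y .$$

Let $g=\mathbb E[Y\mid\zeta]$, and let $B_J$ be the event that $R_J$ changes the maximum. This event is $R_J$-invariant. Outside it $g$ is unchanged by $R_J$, while $\Delta_J$ changes sign. Hence
$$\frac{4\kappa^2}{3N}\le\mathbb E\big[g\,\mathbb E_J(\Delta_J\mathbf 1_{B_J})\big]\le\kappa\,\big\|\mathbb E_J(\Delta_J\mathbf 1_{B_J})\big\|_2 .$$

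On $B_J$, one of $\mathbf t$ and $R_J\mathbf t$ has its maximum in $J$, so $\mathbb P(B_J)\le6/N$. Suppose that $J,J'$ are disjoint and that $B_J\cap B_{J'}$ holds. Then one of $\mathbf t$, $R_J\mathbf t$, $R_{J'}\mathbf t$, $R_JR_{J'}\mathbf t$ has its two largest entries in $J\cup J'$, which has probability $O(N^{-2})$. Two independent triples meet with probability at most $9/N$. So for independent triples $\mathbb P(B_J\cap B_{J'})\le C/N^2$.

By Hölder's inequality with $m=\log N$, the squared norm above is at most $Cm^3N^{-1}(C/N^2)^{1-2/m}=O(N^{-3}\log^3N)$. The lemma follows. ∎

Theorem 1, applied with $\epsilon/2$, now gives (2). Furthermore
$$f^*=\frac1N\sum_jt_j+|P\mathbf t|\ \mathbb E\max_j\omega_j$$
has variance $O(\log N/N)$. The classical estimate $\operatorname{Var}\bar f\asymp1/\log N$ completes the proof. ∎

### 4.2. The long run: proof of Theorem 2(ii)

Let $\Pi$ be the Euclidean projection onto $\mathcal K=\{\|\mathbf M\|_{\rm op}\le2\}$. The network and its gradient are evaluated at $\Pi(\mathbf z_k)$. Since $|\nabla_{\mathbf M}f|=|\mathbf t|$, the averaged normalized gradient is the gradient of
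$$\mathcal L(\mathbf M)=\mathbb E\big[|f-\bar f|/|\mathbf t|\big]=\|f-\bar f\|_1/\mathbb E|\mathbf t| .$$
Thus $\Pi(\mathbf z_k)$ is the projected Euler scheme, with step $r$, of the diffusion $d\mathbf M=-\nabla\mathcal L\,dt+\sqrt{2/\beta}\,d\mathbf B$ reflected in $\mathcal K$.

In a convex domain, with nondegenerate noise and bounded, almost everywhere continuous coefficients, this scheme converges in law as $r\to0$ provided the limit equation has a unique weak solution [14]. Here the drift is bounded and almost everywhere continuous, and uniqueness follows from Girsanov's theorem. As time grows, the law of the diffusion converges to its Gibbs measure, proportional to $e^{-\beta\mathcal L}$ on $\mathcal K$.

The set $\mathbf I+\mathcal K/\beta\subset\mathcal K$ has relative volume $\beta^{-N^2}$, and $\mathcal L\le2/\beta$ on it. The relative entropy of the Gibbs measure with respect to the uniform measure is nonnegative, so $\beta\,\mathbb E\mathcal L\le2+N^2\log\beta$. Hence $\|f-\bar f\|_1\le N^{-\epsilon/2}$ with Gibbs probability $1-o(1)$.

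As $f-\bar f$ is 3-Lipschitz, Gaussian concentration then bounds its $L^4$ norm by a constant. Interpolation gives $\|f-\bar f\|_2^2\le CN^{-\epsilon/3}$, so $\mathrm{Err}<N^{-\epsilon/4}$. This is an open condition on $\mathbf M$, so it passes to the two limits. ∎

### 4.3. Above the threshold: proof of Theorem 2(iii)

We run a noisy tensor power iteration [15] on one neuron at a time. Take
$$\delta=N^{-\epsilon/40},\quad r=1,\quad R=N^{\epsilon/2},\quad\tau^2=\delta^{20}N^{-3},\quad N_1=\lceil2N\log N\rceil .$$
The initialization is standard Gaussian. Let $w^i$ be the normalized columns of $\mathbf M$, and let $f=\max_i\langle w^i,\mathbf t\rangle$. The map $\Pi$ normalizes the columns, and returns zero if the result violates the bound $R$.

*The rule.* Let $y_0$ be the median of the maximum. Given $\bar f\le y_0$, the inputs are independent truncated Gaussians. Their mean is $\mu=O(y_0/N)$ and their third central moment $\mu_3$ is negative, of order $y_0^3/N$. With $\mathbf t'=\mathbf t-\mu\mathbf 1$, consider
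$$\frac2{N^{3/2}|\mu_3|}\,\mathbf 1_{y\le y_0}\,\langle w,\mathbf t'\rangle^2\,\mathbf t' .$$
This vector is equivariant. Its mean square is $o(1)$, even without the indicator. Its mean is $-N^{-3/2}w^{\odot2}$, where $w^{\odot2}=(w_j^2)_j$.

Give each column in turn a slot of $N^3$ steps. Apply the vector above to that column with weight 0 before its slot, 1 during it, and $N_1^{-1/2}$ after it. The squared weights sum to at most 2, so assumption 2 holds. Each column evolves by
$$w\leftarrow(w+gw^{\odot2}+\tau\xi)/|w+gw^{\odot2}+\tau\xi|,\qquad g=N^{-3/2}\times\text{weight}.$$

These columns are independent and have permutation invariant laws, so $\mathbb E[Pww^\top P]\preceq P/D$. The matrix Chernoff bound [16] shows that $\|P\mathbf M\|_{\rm op}>R$ has probability at most $N(eN_1/(DR^2))^{R^2}$ at each step. We may therefore ignore this event.

*One block.* A column is uniform on the sphere when its slot begins. Relabel the coordinates so that $a=w_1$ is the largest. Put $u_j=w_j/a$ and $m=\max_{j\ge2}|u_j|$. Call the column *good* if $a>0$ and $u_j\in[-2,1-\delta]$ for all $j\ge2$. By the standard estimates on the extreme Gaussian order statistics, this fails with probability $O(\delta\log N)$.

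From a good state, run $B=\lceil\delta^2/(ga)\rceil$ steps of the unnormalized recursion
$$x\leftarrow x+gx^{\odot2}/|x|+\tau|x|\xi,\qquad x=w\text{ initially}.$$
Let $\iota=\tau\sqrt B\log N/a$. Using $a^{-2}\le1+Nm^2$, we find
$$\iota\le C\delta^{10}(N^{-3/4}+m)\ \text{ during the slot},\qquad\iota\le\delta^{10}N^{-1/2}\ \text{ after it, if }m\le N^{-1/2}. \tag{7}$$
In both cases $\iota a\sqrt N=o(1)$.

While $|x|\in[1/2,2]$, all partial sums of the noise are at most $\iota a$ in every coordinate, except with probability $2Ne^{-(\log N)^2/8}$. This is negligible even when summed over all blocks and columns. Induction on the steps gives
$$|x_j-w_j|\le C\delta^2|w_j|+2\iota a, \tag{8}$$
so $|x|$ does stay in $[1/2,2]$. Inserting (8) in the recursion, at the end of the block
$$x_j/a=u_j\big(1+\theta u_j+O(\delta^4)\big)+O(\iota),$$
where $\theta=ag\sum1/|x|\in[\delta^2/2,4\delta^2]$ does not depend on $j$. Dividing by $x_1$, we see that each $u_j$ with $j\ge2$ is multiplied by a factor in $[0,1-\delta^3/4]$ and shifted by $O(\iota)$.

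*All blocks.* By (7), a good column stays good, and $m$ falls below $N^{-3/4}$ within $O(\delta^{-3}\log N)$ blocks. Each block has $O(N^2)$ steps, so this fits in the slot. After the slot, the bound $m\le\delta N^{-1/2}$ is preserved from block to block. Incomplete blocks are covered by (8). Thus after $N_1N^3\le N^5$ steps, every good column is within $C\delta$ of some $\mathbf e_j$, with $j$ uniformly distributed.

With probability $1-o(1)$, the good columns cover all $N$ axes and at most $\sqrt\delta N$ columns are bad. The maximum over the good columns is then within $C\delta\sqrt{\log N}$ of $\bar f$ in $L^2$.

For the bad columns, compare with the level whose Gaussian tail is $\delta^{-1/4}/N$. Their maximum exceeds $\bar f$ with probability at most $\delta^{1/4}+\exp(-\delta^{-1/4})$, and the excess is $O(\sqrt{\log N})$ in $L^4$. Altogether $\|f-\bar f\|_2^2\le C\delta^{1/8}\log N$, which proves (iii). ∎

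## 5. CONSEQUENCE ON DNN PERFORMANCE

### 5.1. Other labels

For any symmetric label, such as the median, Theorem 1 confines the network to the accuracy of the centroid predictor when $\beta\le N^{5/2-\epsilon}$.

In case B the range extends to $\beta\le N^{3-\epsilon}$. After a change of basis, this covers every symmetric function of $|\langle u_1,\mathbf t\rangle|,\dots,|\langle u_N,\mathbf t\rangle|$ with $(u_j)$ orthonormal. Such labels are computed from first layer neurons $\pm u_j$, whose average is zero. This is the situation singled out as difficult in [1].

The label $\sum_j|t_j|$ is a two-layer ReLU teacher of this kind. The proof of Section 4.2 applies to it with $f=|\mathbf M^\top\mathbf t|_1$, after dividing both functions by $\sqrt N$. Its unspecialized state is therefore metastable in the same range of $\beta$.

### 5.2. Tuning of the descent

Suppose that $n$ is of order $N^2$, as for a tournament with dense layers, and that the noise vector has the same length as the gradient step, $\tau\sqrt n=r$. Then $\beta=nR/r$. The averaged descent on the maximum is trapped whenever $RN^{-1+\epsilon}\le r\le R$.

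At fixed $\beta$, adding layers or neurons does not help. One must raise $\beta$ or leave the model, for instance through a structured first layer, a coordinatewise optimizer, or a noiseless memory of past gradients.

## 6. CONCLUSION

The quasi black hole exists for actual networks of any depth trained with noise on the maximum. Among bounded equivariant rules, its threshold is $\beta=N^{3+o(1)}$.

The injected noise is essential to the proof, so the noiseless conjecture of [1] remains open. The exponent $\eta$ is not optimized. The rule which attains the threshold is designed for the purpose, and we do not know whether the gradient of the square loss attains it too.

## 7. REFERENCES

[1] Bouillard, A., & Jacquet, P. (2019). Quasi black hole effect of gradient descent in large dimension: consequence on neural network learning. ICASSP.

[2] Abbe, E., & Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS. arXiv:2208.03113.

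[3] Abbe, E., & Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

[4] Ben Arous, G., Gheissari, R., & Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. Annals of Probability, 48(4).

[5] Schwarze, H. (1993). Learning a rule in a multilayer neural network. Journal of Physics A, 26.

[6] Barbier, J., Camilli, F., Nguyen, M.-T., Pastore, M., & Skerk, R. (2025). Statistical physics of deep learning: optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.

[7] Altschuler, J., & Talwar, K. (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS.

[8] Bakry, D., & Émery, M. (1985). Diffusions hypercontractives. Séminaire de Probabilités XIX.

[9] Ng, A. Y. (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML.

[10] Meckes, E. (2019). The Random Matrix Theory of the Classical Compact Groups, Chapter 5. Cambridge University Press.

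[11] Janson, S. (1997). Gaussian Hilbert Spaces, Chapter 5. Cambridge University Press.

[12] Ball, K., Carlen, E., & Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 115.

[13] Latourelle-Vigeant, H., & Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

[14] Semrau, A. (2007). Euler's approximations of weak solutions of reflecting SDEs with discontinuous coefficients. Bulletin of the Polish Academy of Sciences, Mathematics, 55.

[15] Anandkumar, A., Ge, R., Hsu, D., Kakade, S., & Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. Journal of Machine Learning Research, 15.

[16] Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12.
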